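\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{lemma*}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{notation}{Notation}

\begin{document}

\title{Implementing Contracts with Private Cost:\\ An Elementary Proof by Market Clearing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal hires an agent whose action she cannot observe and whose cost per unit of effort she does not know. There are finitely many actions and outcomes. Alon, D\"utting and Talgam-Cohen characterized the assignments of actions to cost types that payments can implement: the obstacle is a deviation plan that reproduces the outcomes of obedience at a lower total cost. Their proof uses strong duality for two linear programs, two normalization lemmas, and a reduction from continuous to discrete types.

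We give a short proof from first principles. Minimizing a quadratic function over deviation plans yields payments under which some best response looks exactly like obedience. Either this response is cheaper than obedience, or obedience is a best response too. No duality, minimax or separation theorem is invoked. The same argument gives both forms of the characterization: for a finite set of types, and for an interval of types (with distinct effort levels and the original convention at breakpoints).
\end{abstract}

\section{Introduction}

Which behavior can be bought with payments? When the agent's cost is private and his action is visible, the answer is monotonicity: types with higher costs must be asked for weakly less effort \cite{Myerson81}. When his cost is public and his action is hidden, an action can be bought unless a cheaper mixture of actions has the same outcome distribution \cite{HK91}. Alon, D\"utting and Talgam-Cohen \cite{ADT21} answered the question when the cost is private and the action is hidden. Their characterization is the main result of \cite{ADT21}, and the purpose of this note is to prove it more simply.

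\paragraph{Payments as prices.}
The principal sees a report and an outcome. Regard each such pair as a good that the agent's types supply, and let the demand for it be the amount that obedient types would supply. Instead of searching for payments that make every type obey, we search for payments that make supply equal demand. This is easier, because such payments always exist. Once they are found, it remains to compare two costs.

\subsection{Our Results}

We reprove the following theorem of \cite{ADT21}.

\begin{theorem*}[Informal; see Theorems~\ref{thm:discrete} and~\ref{thm:continuous}]
With finitely many types, an allocation rule is implementable exactly when the types cannot jointly imitate its reports and outcomes at a strictly lower total cost. With an interval of types and distinct effort levels, implementable rules are monotone, and a monotone piecewise constant rule is implementable exactly when the endpoints of its pieces pass the same test.
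\end{theorem*}

The work is done by one lemma, whose complete proof takes two paragraphs.

\begin{lemma*}[Informal; see Lemma~\ref{lem:clearing}]
Prescribe any reports and actions to finitely many agents. There are non-negative payments, and mixed best responses to them, that generate the same aggregate reports and outcomes as the prescription.
\end{lemma*}

Table~\ref{tab:compare} compares the two proofs. Ours works with probability distributions throughout, so there are no dual solutions to normalize. It also lets two agents share a prescribed report, so the continuous case needs no second existence argument. We do not revisit the algorithms and applications in \cite{ADT21}.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\toprule
 & Proof in \cite{ADT21} & This note\\
\midrule
Outside tool & Strong LP duality & Compactness in $\mathbb{R}^d$\\
Discrete types & An LP, its dual, and Lemma B.1 & Lemma~\ref{lem:clearing}\\
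Continuous types & A second LP, its dual, and Lemma B.2 & The same lemma\\
Passing to endpoints & Lemma 3.10 (indifference constraints) & Utility is affine in the type\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. Both use the standard argument for monotonicity.}
\label{tab:compare}
\end{table}

\subsection{Related Work}

Both characterizations are due to \cite{ADT21}, as is the idea of representing an interval of types by its two endpoints. The continuous one is restated in \cite[Appendix A.2]{ADLT22}. The case of a single type goes back to Hermalin and Katz \cite{HK91}; the recent survey \cite{DFT26} derives that case from LP duality as well. In related quasi-linear models, Rochet \cite{Rochet87} characterizes implementability by cyclical monotonicity. Rahman \cite{Rahman11} extends this to a principal who observes signals, using a zero-sum game to show that what matters is whether profitable deviations can be detected. We know of no earlier proof of the theorems of \cite{ADT21} that avoids duality and its equivalents.

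Our technique, the quadratic penalty, is classical in optimization. McShane \cite{McShane73} used it to prove the Lagrange multiplier rule; see Haeser and dos Santos \cite{HS24} for a recent account. Closest in method are Korman, McCann and Seis \cite{KMS13}, who prove duality theorems by taking rescaled constraint violations as dual variables, as we do. Bertsekas \cite{Bertsekas75} showed that for linear programs a finite quadratic penalty already yields exact multipliers. Reading the minimizer of a potential as an equilibrium goes back to Beckmann, McGuire and Winsten \cite{BMW56}. We use these ideas, but none of these results. Our contribution is to see how little of the method is needed here. Deviation plans form a compact set, and being a best response depends only on the support of a plan. As a result, the multipliers never have to be bounded or shown to converge.

\section{Model}

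We recall the part of the model of \cite{ADT21} that bears on implementability. The principal's rewards and the prior over types play no role.

\begin{notation}
We write $[n]=\{0,\dots,n\}$. Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.
\end{notation}

\paragraph{Instance.}
Action $k\in[n]$ takes $\gamma_k\ge 0$ units of effort and produces outcome $j\in[m]$ with probability $F_{k,j}$. An agent of type $c\in C\subseteq\mathbb{R}_{\ge0}$ incurs cost $\gamma_k c$ for this action. Types are \emph{discrete} if $C$ is finite, and \emph{continuous} if $C=[0,\bar c]$ with $0<\bar c<\infty$.

\paragraph{Contracts.}
An allocation rule $x:C\to[n]$ recommends an action for each report. A payment rule $t$ pays $t^z_j$ after report $z$ and outcome $j$. If type $c$ reports $z$ and takes action $k$, his expected utility is
\[
u_c(z,k)=T^z_k-\gamma_k c,\qquad\text{where } T^z_k=\sum_{j\in[m]}F_{k,j}\,t^z_j .
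\]

\begin{definition}\label{def:impl}
The rule $x$ is \emph{implementable} if some payment rule $t\ge0$ satisfies
\begin{equation}\label{eq:IC}
u_c(c,x(c))\ \ge\ u_c(c',k)\qquad\text{for all } c,c'\in C,\ k\in[n].
\end{equation}
\end{definition}

These are the constraints (LP1) of \cite{ADT21}. As there, an indifferent agent follows the recommendation.

\paragraph{Monotone rules.}
The rule $x$ is \emph{monotone} if it is non-increasing. The level sets of a monotone rule on $[0,\bar c]$ are intervals. So there are \emph{breakpoints} $0=z_0<\dots<z_{\ell+1}=\bar c$, with $\ell\le n$, and actions $x_0\ge\dots\ge x_\ell$ such that $x=x_i$ on $(z_i,z_{i+1})$. The rule is \emph{monotone piecewise constant} if also $x(z_i)=x_i$ for $i\in[\ell]$ and $x(\bar c)=x_\ell$. In \cite{ADT21}, these finitely many values are imposed on every monotone rule by convention.

\section{Proof of the Characterization}

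Section~\ref{sec:plans} contains the argument. Sections~\ref{sec:discrete} and~\ref{sec:continuous} apply it to discrete and to continuous types.

\subsection{Deviation Plans and Market Clearing}\label{sec:plans}

Fix a finite set $S$ of agents and a finite set $Z$ of reports. An \emph{option} is a pair $(z,k)\in Z\times[n]$. Each agent $s$ has a type $c_s\ge0$ and a \emph{prescribed} option. Payments $t\in\mathbb{R}^{Z\times[m]}$ \emph{implement the prescription} if, for every $s$, the option prescribed to $s$ maximizes $u_{c_s}$.

A \emph{(deviation) plan} $\lambda$ gives each agent $s$ a probability distribution $(\lambda_{(s,z,k)})_{z,k}$ over options. Plans form a compact convex set. The \emph{supply} and the \emph{cost} of a plan are the linear functions
\[
P(\lambda)_{z,j}=\sum_{s,k}\lambda_{(s,z,k)}F_{k,j},
\qquad
K(\lambda)=\sum_{s,z,k}\lambda_{(s,z,k)}\gamma_k c_s\ \ge 0 .
\]
In the \emph{obedient} plan $\lambda^\circ$, every agent takes his prescribed option. Write $P^\circ=P(\lambda^\circ)$ and $K^\circ=K(\lambda^\circ)$.

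A plan is a \emph{best response} to $t$ if it maximizes, over all plans, the total utility
\[
U_t(\lambda)=\sum_{s,z,k}\lambda_{(s,z,k)}\,u_{c_s}(z,k)=\langle t,P(\lambda)\rangle-K(\lambda).
\]
The agents' distributions are chosen separately, so:
\begin{equation}\label{eq:support}
\text{$\lambda$ is a best response}\iff\text{each $s$ puts weight only on maximizers of $u_{c_s}$.}
\end{equation}
In particular, $t$ implements the prescription exactly when $\lambda^\circ$ is a best response to $t$.

\begin{proposition}\label{prop:main}
Some $t\ge0$ implements the prescription if and only if no plan $\lambda$ has $P(\lambda)\ge P^\circ$ and $K(\lambda)<K^\circ$.
\end{proposition}

The proof rests on the following lemma, which holds whether or not the prescription can be implemented.

\begin{lemma}[Market clearing]\label{lem:clearing}
There are payments $t\ge0$ and a best response $\lambda$ to $t$ with $P(\lambda)=P^\circ$.
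\end{lemma}

\begin{proof}
For $N=1,2,\dots$, let $\lambda^{(N)}$ be a plan minimizing
\[
\Phi_N(\lambda)=K(\lambda)+N\,\|P(\lambda)-P^\circ\|^2 ,
\]
and pay in proportion to the shortage: $t^{(N)}=2N\big(P^\circ-P(\lambda^{(N)})\big)$. For any plan $\mu$, the derivative of $\Phi_N$ at $\lambda^{(N)}$ in the direction $\mu-\lambda^{(N)}$ is
\[
K(\mu)-K(\lambda^{(N)})-\big\langle t^{(N)},\,P(\mu)-P(\lambda^{(N)})\big\rangle
=U_{t^{(N)}}(\lambda^{(N)})-U_{t^{(N)}}(\mu).
\]
This is non-negative by minimality, so $\lambda^{(N)}$ is a best response to $t^{(N)}$.

Let $\lambda$ be the limit of a convergent subsequence of the plans $\lambda^{(N)}$. Then $P(\lambda)=P^\circ$, because
\[
N\,\|P(\lambda^{(N)})-P^\circ\|^2\le\Phi_N(\lambda^{(N)})\le\Phi_N(\lambda^\circ)=K^\circ .
\]
Plans have finitely many coordinates, so some $\lambda^{(N)}$ is positive wherever $\lambda$ is positive. For this $N$, \eqref{eq:support} shows that $\lambda$ is also a best response to $t^{(N)}$. Add a constant to all entries of $t^{(N)}$ to make them non-negative. This raises all utilities equally, so $\lambda$ remains a best response.
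\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Suppose $t\ge0$ implements the prescription and $P(\lambda)\ge P^\circ$. Then $U_t(\lambda^\circ)\ge U_t(\lambda)$ gives $K(\lambda)-K^\circ\ge\langle t,P(\lambda)-P^\circ\rangle\ge0$.

Conversely, suppose there is no plan as in the statement, and take $t$ and $\lambda$ from Lemma~\ref{lem:clearing}. The obedient plan receives the same total payment as $\lambda$, and by hypothesis it costs no more. So it too is a best response to $t$.
\end{proof}

\subsection{Discrete Types}\label{sec:discrete}

\begin{theorem}[{\cite[Theorem 3.4]{ADT21}}]\label{thm:discrete}
Let $C$ be finite. A rule $x:C\to[n]$ is implementable if and only if no weights $\lambda_{(c,c',k)}\ge0$ (for $c,c'\in C$ and $k\in[n]$), with $\sum_{c',k}\lambda_{(c,c',k)}=1$ for every $c$, satisfy both of the following.
\begin{enumerate}
\item {\sc Weakly dominant distributions:}
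\[
\sum_{c'\in C}\sum_{k\in[n]}\lambda_{(c',c,k)}F_{k,j}\ \ge\ F_{x(c),j}\qquad\text{for all } c\in C,\ j\in[m].
\]
\item {\sc Strictly lower joint cost:}
\[
\sum_{c,c'\in C}\sum_{k\in[n]}\lambda_{(c,c',k)}\gamma_k c\ <\ \sum_{c\in C}\gamma_{x(c)}c .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:main} with $S=Z=C$, where agent $c$ has type $c$ and is prescribed $(c,x(c))$. Implementing this prescription means \eqref{eq:IC}. The weights are the plans, and the two conditions read $P(\lambda)\ge P^\circ$ and $K(\lambda)<K^\circ$.
\end{proof}

\paragraph{An example.}
To see what Lemma~\ref{lem:clearing} says about a rule that cannot be implemented, consider the instance of \cite[Proposition 3.7]{ADT21}. It has $C=\{1,4\}$, efforts $\gamma=(0,1,3,10)$, and
\[
F_0=(1,0,0),\quad F_1=(0,1,0),\quad F_2=(0,\tfrac12,\tfrac12),\quad F_3=(0,0,1).
\]
Both types are prescribed action $2$. Pay $(0,4,18)$ after either report. The four actions give utilities $(0,3,8,8)$ to type $1$ and $(0,0,-1,-22)$ to type $4$. So it is a best response for type $1$ to take action $3$, for type $4$ to take action $1$, and for both to report uniformly at random. This plan clears the market. Its cost is $14$ while obedience costs $15$, and it is the certificate of non-implementability given in \cite{ADT21}.

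\subsection{Continuous Types}\label{sec:continuous}

The labels $(R,i)$ and $(L,i+1)$ below stand for the two ends of the interval $(z_i,z_{i+1})$: the right side of $z_i$ and the left side of $z_{i+1}$. We state the theorem so that the role of the breakpoint convention is visible.\footnote{In the statement in \cite{ADT21}, the sums required to equal $1$ are printed over $i',k\in[n]$. We use the range $i'\in[\ell+1]$, $k\in[n]$ on which the weights are defined, as does the proof there.}

\begin{theorem}[{\cite[Theorem 3.8]{ADT21}}]\label{thm:continuous}
Let $C=[0,\bar c]$ and $\gamma_0<\dots<\gamma_n$. If $x$ is implementable, then it is monotone, say with breakpoints $z_i$ and actions $x_i$, and no weights $\lambda_{(R,i,i',k)},\lambda_{(L,i+1,i',k)}\ge0$ (for $i\in[\ell]$, $i'\in[\ell+1]$, $k\in[n]$), with
\[
\sum_{i',k}\lambda_{(R,i,i',k)}=\sum_{i',k}\lambda_{(L,i+1,i',k)}=1\qquad\text{for every } i\in[\ell],
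\]
satisfy both of the following.
\begin{enumerate}
\item {\sc Weakly dominant distributions:}
\[
\sum_{i'\in[\ell]}\sum_{k\in[n]}\tfrac12\big(\lambda_{(R,i',i,k)}+\lambda_{(L,i'+1,i,k)}\big)F_{k,j}\ \ge\ F_{x_i,j}\qquad\text{for all } i\in[\ell],\ j\in[m].
\]
\item {\sc Strictly lower joint cost:}
\[
\sum_{i\in[\ell]}\sum_{i'\in[\ell+1]}\sum_{k\in[n]}\gamma_k\big(\lambda_{(R,i,i',k)}z_i+\lambda_{(L,i+1,i',k)}z_{i+1}\big)\ <\ \sum_{i\in[\ell]}\gamma_{x_i}(z_i+z_{i+1}).
\]
\end{enumerate}
Conversely, a monotone piecewise constant rule that admits no such weights is implementable.
\end{theorem}

\begin{proof}
Monotonicity is Myerson's argument \cite{Myerson81}. Adding $u_c(c,x(c))\ge u_c(c',x(c'))$ to the same inequality with $c$ and $c'$ exchanged gives $(\gamma_{x(c)}-\gamma_{x(c')})(c'-c)\ge0$. Hence $c<c'$ implies $x(c)\ge x(c')$.

Now let $x$ be monotone, and take $Z=[\ell+1]$. For each $i\in[\ell]$, take an agent $(R,i)$ of type $z_i$ and an agent $(L,i+1)$ of type $z_{i+1}$, and prescribe $(i,x_i)$ to both. Then $P^\circ_{i,j}=2F_{x_i,j}$ for $i\in[\ell]$ and $P^\circ_{\ell+1,j}=0$, so the two conditions again read $P(\lambda)\ge P^\circ$ and $K(\lambda)<K^\circ$. By Proposition~\ref{prop:main}, it remains to transfer non-negative payments between $x$ and this prescription.

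Suppose $t$ implements $x$. Pick $w_i\in(z_i,z_{i+1})$ for $i\in[\ell]$, put $w_{\ell+1}=\bar c$, and give report $i$ the payment vector $t^{w_i}$. Let $c\in(z_i,z_{i+1})$. Type $w_i$ does not gain by reporting $c$ and keeping action $x_i$, so $T^{w_i}_{x_i}\ge T^c_{x_i}$. Hence
\[
u_c(w_i,x_i)\ \ge\ u_c(c,x_i)\ \ge\ u_c(w_{i'},k)\qquad\text{for all } i'\in[\ell+1],\ k\in[n].
\]
Letting $c$ tend to $z_i$ and to $z_{i+1}$ in the outer terms shows that the prescription is implemented.

Conversely, suppose that $x$ is monotone piecewise constant and that $(t^i)_{i\in Z}$ implements the prescription. For $i\in[\ell]$, each difference $u_c(i,x_i)-u_c(i',k)$ is affine in $c$ and non-negative at $z_i$ and $z_{i+1}$, hence on all of $[z_i,z_{i+1}]$. So $x$ is implemented by paying $t^i$ after every report in $[z_i,z_{i+1})$, and $t^\ell$ after report $\bar c$.
\end{proof}

\begin{remark}
Distinct efforts were used only for monotonicity, and the breakpoint convention only for the converse. The proof in \cite{ADT21} relies on both as well, and Appendix~\ref{app:conventions} shows that the statement fails without either.
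\end{remark}

\section{Conclusion}

The characterization of \cite{ADT21} comes down to the existence of market-clearing payments for finitely many agents, and a quadratic penalty produces them. Any clearing pair $(t,\lambda)$ settles whether the prescription can be implemented. If $\lambda$ is cheaper than obedience, it is the forbidden deviation plan. Otherwise, $t$ implements the prescription.

\appendix

\section{The Two Conventions for Continuous Types}\label{app:conventions}

This appendix is not used in the proofs. It shows that the two restrictions in Theorem~\ref{thm:continuous} belong to the statement and not to our method.

\paragraph{Distinct efforts.}
The model in \cite{ADT21} writes the order of the positive efforts with weak inequalities, but Proposition~3.9 there infers monotone actions from monotone efforts. This needs distinct efforts. Let $F$ be the $3\times3$ identity matrix and $\gamma=(0,1,1)$. After report $c$, pay $\bar c$ for outcome $x(c)$ and nothing otherwise. This implements every rule $x:[0,\bar c]\to\{1,2\}$, monotone or not.

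\paragraph{Values at breakpoints.}
Take $F$ as in the example of Section~\ref{sec:discrete}, with $\gamma=(0,1,3,4)$ and $C=[0,2]$. Paying $(0,2,5)$ after every report implements the rule that assigns action $3$ on $[0,1)$ and action $1$ on $[1,2]$. Changing $x(1)$ to $2$ keeps the rule monotone and leaves the conditions of Theorem~\ref{thm:continuous} unchanged. The new rule is not implementable: for type $1$, an equal mixture of actions $1$ and $3$ has the outcome distribution of action $2$ and costs $2.5$ instead of $3$.

\paragraph{A test that needs neither.}
Let $C$ be bounded, and let the efforts and the rule $x$ be arbitrary. Take $Z=x(C)$. For each $k\in Z$, prescribe $(k,k)$ to two agents, of types $\inf x^{-1}(k)$ and $\sup x^{-1}(k)$. The last two paragraphs of the proof of Theorem~\ref{thm:continuous} apply with the sets $x^{-1}(k)$ in place of the intervals and with any $w_k\in x^{-1}(k)$. So $x$ is implementable if and only if this prescription passes the test of Proposition~\ref{prop:main}.

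\end{document}
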